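# A short proof of strong convergence for the split variational inequality and fixed point problem under a nonlinear transformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Liou and Yao proved the strong convergence of an algorithm for solving a generalized variational inequality subject to the constraint that the image of the solution under a map $\Psi$ is a fixed point of a Lipschitz pseudocontraction. Here $\Psi$ is a strongly monotone map of a closed convex subset of a Hilbert space onto itself, the operator of the inequality is inverse strongly $\Psi$-monotone, and a solution is assumed to exist. We give a short, self-contained proof of their theorem, under Ishikawa's step-size bound, which their proof also uses. Our argument needs no preliminary bound on the iterates, no case distinction and no maximal monotone operators. It also shows that weak continuity of $\Psi$ is unnecessary.

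*Keywords:* Split problem, generalized variational inequality, pseudocontractive operator, viscosity approximation, strong convergence.

*2020 MSC:* 47J25, 47J20, 47H09, 65K15.

## 1. Introduction

Throughout, $\mathcal C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. A split problem asks for a point of one set which a given transformation sends into another. The model is the split feasibility problem of Censor and Elfving [4], where the transformation is linear.

Consider instead nonlinear operators $\mathcal B:\mathcal C\to\mathcal H$ and $\Psi,\mathcal T:\mathcal C\to\mathcal C$. Write $\mathrm{GVI}(\mathcal B,\Psi,\mathcal C)$ for the set of $x\in\mathcal C$ satisfying the generalized variational inequality

$$\langle \mathcal Bx,\Psi(y)-\Psi(x)\rangle\ge 0,\quad\forall y\in\mathcal C. \tag{1.1}$$

See Noor [12] for a survey. When $\Psi$ is the identity $\mathcal I$, this set is denoted by $\mathrm{VI}(\mathcal B,\mathcal C)$. The associated split problem is to find

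$$x\in \mathrm{GVI}(\mathcal B,\Psi,\mathcal C)\quad\text{with}\quad \Psi(x)\in\mathrm{Fix}(\mathcal T). \tag{1.2}$$

Liou et al. [8] studied (1.2) for nonexpansive $\mathcal T$. Yao, Liou and Yao [15, Theorem 3.3] treated Lipschitz pseudocontractions, with an algorithm that combines a projection step, Ishikawa's step [6] and Moudafi's viscosity term [11].

The proof in [15] first bounds the iterates and then distinguishes two cases, according to whether the error eventually decreases. It shows that five residuals vanish, one after another. It quotes six lemmas, including those of Xu [14] and Maingé [9], and a result on maximal $\Psi$-monotone operators.

We know of no other published proof of this theorem, but there are general tools for shortening such arguments. They include the lemmas on real sequences of Saejung and Yotkaew [13], He and Yang [5], and Barros et al. [3], and the convergence theorems for strongly quasinonexpansive sequences in Aoyama and Kohsaka [2] and Aoyama [1]. These tools move part of the limit argument into a quoted result. The descent and demiclosedness properties of the algorithm must still be supplied.

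The purpose of this article is to prove the theorem directly, without such tools. After removing $\Psi$ by a substitution, we derive one descent inequality and use it only at those indices where the error fails to drop by a prescribed amount. At these indices, the same inequality bounds the iterates, makes the residuals vanish and estimates the error. The hypotheses are stated in Problem 3.1 and Theorem 3.3, and are compared with those of [15] in Remarks 3.4 and 3.5.

## 2. Preliminaries

We fix the terminology and prove the three elementary lemmas that we need.

**Definition 2.1.** Let $\alpha,\delta>0$ and $\Psi:\mathcal C\to\mathcal C$. An operator $\mathcal G:\mathcal C\to\mathcal H$ is

- monotone if $\langle \mathcal Gx-\mathcal Gy,x-y\rangle\ge0$;
- $\delta$-strongly monotone if $\langle \mathcal Gx-\mathcal Gy,x-y\rangle\ge\delta\|x-y\|^2$;
- $\alpha$-inverse strongly $\Psi$-monotone if $\langle \mathcal Gx-\mathcal Gy,\Psi(x)-\Psi(y)\rangle\ge\alpha\|\mathcal Gx-\mathcal Gy\|^2$,

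in each case for all $x,y\in\mathcal C$. If the last condition holds with $\Psi=\mathcal I$, we call $\mathcal G$ $\alpha$-inverse strongly monotone. It is then monotone and $1/\alpha$-Lipschitz.

**Definition 2.2.** An operator $\mathcal T:\mathcal C\to\mathcal C$ is pseudocontractive if $\mathcal I-\mathcal T$ is monotone.

We take for granted only Banach's contraction principle and the following facts. A bounded sequence in $\mathcal C$ has a weakly convergent subsequence, and its weak cluster points lie in $\mathcal C$. The metric projection onto a nonempty closed convex set $\mathcal D$ is nonexpansive, and for $u\in\mathcal D$,

$$u=\mathrm{proj}_{\mathcal D}[x]\iff\langle u-x,u-v\rangle\le0,\quad\forall v\in\mathcal D. \tag{2.1}$$

**Lemma 2.3** (Minty [10]). *If $\mathcal G:\mathcal C\to\mathcal H$ is monotone and continuous, then*

$$\mathrm{VI}(\mathcal G,\mathcal C)=\{z\in\mathcal C:\langle \mathcal Gv,v-z\rangle\ge0\ \text{ for all }v\in\mathcal C\}.$$

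*In particular, this set is closed and convex.*

*Proof.* Monotonicity gives the inclusion $\subset$. Conversely, let $z$ belong to the right-hand side and let $y\in\mathcal C$. Take $v=z+t(y-z)$, divide by $t$ and let $t\downarrow0$. This gives $\langle\mathcal Gz,y-z\rangle\ge0$. $\square$

The lemma also describes the fixed points of a continuous pseudocontraction $\mathcal T:\mathcal C\to\mathcal C$. Indeed, testing the variational inequality at $z$ with the point $\mathcal Tz$ shows that

$$\mathrm{Fix}(\mathcal T)=\mathrm{VI}(\mathcal I-\mathcal T,\mathcal C). \tag{2.2}$$

**Lemma 2.4** (Ishikawa [6]). *Let $\mathcal T:\mathcal C\to\mathcal C$ be a $\kappa$-Lipschitz pseudocontraction. Let $p\in\mathrm{Fix}(\mathcal T)$, $u\in\mathcal C$, $0<s\le t\le1$ and $v=(1-t)u+t\mathcal Tu$. Then*

$$\|(1-s)u+s\mathcal Tv-p\|^2\le\|u-p\|^2-st(1-2t-\kappa^2t^2)\|u-\mathcal Tu\|^2.$$

*Proof.* Put $g=u-\mathcal Tu$ and $h=u-\mathcal Tv$. Then $v=u-tg$, $v-\mathcal Tv=h-tg$ and $\|h-g\|\le\kappa t\|g\|$. Since $\mathcal I-\mathcal T$ is monotone and vanishes at $p$,

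$$0\le\langle h-tg,v-p\rangle+t\langle g,u-p\rangle=\langle h,u-p\rangle-t\langle h,g\rangle+t^2\|g\|^2.$$

Using $2\langle h,g\rangle=\|h\|^2+\|g\|^2-\|h-g\|^2$, we obtain

$$2\langle h,u-p\rangle\ge t\|h\|^2+t(1-2t-\kappa^2t^2)\|g\|^2.$$

Insert this in $\|u-sh-p\|^2=\|u-p\|^2-2s\langle h,u-p\rangle+s^2\|h\|^2$ and use $s\le t$. $\square$

The last lemma is a variant of a known observation; compare Kohlenbach and Powell [7, Lemma 3.4]. Its proof is Maingé's choice of a last index [9], applied to $d_n+\sum_{k<n}\varepsilon_k$ instead of $d_n$. This sequence tends to infinity, so there is no eventually decreasing case to consider.

**Lemma 2.5.** *Let $d_n,\varepsilon_n\ge0$ and $\sum_n\varepsilon_n=\infty$. Then $J=\{n:d_n-d_{n+1}<\varepsilon_n\}$ is infinite, and*

$$\limsup_{n\to\infty}d_n\le\limsup_{n\to\infty,\ n\in J}d_{n+1}.$$

*Proof.* For $n\notin J$ we have $d_{n+1}\le d_n-\varepsilon_n$. If $J$ were finite, this would force $d_n\to-\infty$. For $m>\min J$, let $j$ be the largest element of $J$ with $j<m$. Then $d_m\le d_{j+1}$, and $j\to\infty$ as $m\to\infty$. $\square$

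## 3. Main results

The problem and the algorithm are those of [15], except that no continuity is required of $\Psi$.

**Problem 3.1.** Suppose that $\Psi:\mathcal C\to\mathcal C$ is $\delta$-strongly monotone and onto, $\mathcal B:\mathcal C\to\mathcal H$ is $\alpha$-inverse strongly $\Psi$-monotone, and $\mathcal T:\mathcal C\to\mathcal C$ is a $\kappa$-Lipschitz pseudocontraction. Find a point of the set

$$S=\mathrm{GVI}(\mathcal B,\Psi,\mathcal C)\cap\Psi^{-1}(\mathrm{Fix}(\mathcal T)), \tag{3.1}$$

which is assumed to be nonempty.

**Algorithm 3.2.** Fix an $L$-Lipschitz operator $\phi:\mathcal C\to\mathcal H$, a constant $\sigma>0$, and parameters $\alpha_n,\vartheta_n,\sigma_n,\delta_n\in[0,1]$ and $\gamma_n>0$. Starting from any $x_0\in\mathcal C$, compute for $n\ge0$

$$\begin{cases}
u_n=\mathrm{proj}_{\mathcal C}[\alpha_n\sigma\phi(x_n)+(1-\alpha_n)(\Psi(x_n)-\gamma_n\mathcal Bx_n)],\\
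\Psi(x_{n+1})=\vartheta_n\Psi(x_n)+(1-\vartheta_n)[(1-\sigma_n)u_n+\sigma_n\mathcal T((1-\delta_n)u_n+\delta_n\mathcal Tu_n)].
\end{cases} \tag{3.2}$$

**Theorem 3.3.** *In the setting of Problem 3.1 and Algorithm 3.2, suppose that*

- (A1) $\alpha_n\to0$ *and* $\sum_n(1-\vartheta_n)\alpha_n=\infty$;
- (A2) $0<a\le\sigma_n\le\delta_n\le b<\dfrac1{1+\sqrt{1+\kappa^2}}$ *for some constants $a,b$ and all $n$*;
- (A3) $0<\liminf_n\gamma_n\le\limsup_n\gamma_n<2\alpha$ *and* $\sigma L<\delta$.

*Then there is exactly one $x^\dagger\in S$ such that*

$$\langle\sigma\phi(x^\dagger)-\Psi(x^\dagger),\Psi(x)-\Psi(x^\dagger)\rangle\le0,\quad\forall x\in S, \tag{3.3}$$

*and $x_n\to x^\dagger$ in norm.*

*Proof.* **Step 1. Removing $\Psi$.** Strong monotonicity gives $\|\Psi(x)-\Psi(y)\|\ge\delta\|x-y\|$. Hence $\Psi$ is a bijection of $\mathcal C$ with a $1/\delta$-Lipschitz inverse, and (3.2) is well defined. Put

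$$w_n=\Psi(x_n),\qquad \mathcal A=\mathcal B\circ\Psi^{-1},\qquad f=\sigma\phi\circ\Psi^{-1},\qquad \rho=\sigma L/\delta<1.$$

Then $\mathcal A$ is $\alpha$-inverse strongly monotone, $f$ is $\rho$-Lipschitz, and

$$F:=\Psi(S)=\mathrm{VI}(\mathcal A,\mathcal C)\cap\mathrm{Fix}(\mathcal T).$$

By Lemma 2.3 and (2.2), the nonempty set $F$ is closed and convex. The contraction $\mathrm{proj}_F\circ f:F\to F$ has a unique fixed point $p$. By (2.1), it is the unique point of $F$ satisfying

$$\langle f(p)-p,z-p\rangle\le0,\quad\forall z\in F. \tag{3.4}$$

Thus $x^\dagger=\Psi^{-1}(p)$ is the unique solution of (3.3) in $S$, and it suffices to prove that $w_n\to p$.

**Step 2. The descent inequality.** With $\lambda_n=(1-\alpha_n)\gamma_n$, we have

$$u_n=\mathrm{proj}_{\mathcal C}[w_n-\lambda_n\mathcal Aw_n+\alpha_n(f(w_n)-w_n)].$$

For $v\in\mathcal C$, inverse strong monotonicity gives the familiar three-point estimate (cf. [12, 16])

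$$\langle\mathcal Aw_n-\mathcal Av,u_n-v\rangle\ge\alpha\|\mathcal Aw_n-\mathcal Av\|^2-\|\mathcal Aw_n-\mathcal Av\|\,\|u_n-w_n\|\ge-\frac{\|u_n-w_n\|^2}{4\alpha}.$$

Together with (2.1), this yields, for every $v\in\mathcal C$,

$$\langle u_n-w_n,u_n-v\rangle+\lambda_n\langle\mathcal Av,u_n-v\rangle\le\frac{\lambda_n}{4\alpha}\|u_n-w_n\|^2+\alpha_n\langle f(w_n)-w_n,u_n-v\rangle. \tag{3.5}$$

Set

$$d_n=\|w_n-p\|^2,\qquad e_n=\|u_n-p\|^2,\qquad E_n=(1-\rho)(d_n+e_n)-2\langle f(p)-p,u_n-p\rangle.$$

We take $v=p$ in (3.5). Its three inner products satisfy $\langle\mathcal Ap,u_n-p\rangle\ge0$,

$$2\langle u_n-w_n,u_n-p\rangle=e_n-d_n+\|u_n-w_n\|^2,$$

and

$$\begin{aligned}
2\langle f(w_n)-w_n,u_n-p\rangle&=2\langle (f(w_n)-f(p))+(f(p)-p)-(w_n-p),u_n-p\rangle\\
&\le\rho(d_n+e_n)+2\langle f(p)-p,u_n-p\rangle-\big(d_n+e_n-\|u_n-w_n\|^2\big)\\
&=\|u_n-w_n\|^2-E_n.
\end{aligned}$$

Therefore

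$$d_n-e_n\ge(1-\alpha_n)\Big(1-\frac{\gamma_n}{2\alpha}\Big)\|u_n-w_n\|^2+\alpha_nE_n. \tag{3.6}$$

By (A2), the constant $\mu_0=a^2(1-2b-\kappa^2b^2)$ is positive. The second line of (3.2), the convexity of $\|\cdot\|^2$ and Lemma 2.4 give

$$d_{n+1}\le\vartheta_nd_n+(1-\vartheta_n)\big(e_n-\mu_0\|u_n-\mathcal Tu_n\|^2\big). \tag{3.7}$$

Put $r_n=\|u_n-w_n\|^2+\|u_n-\mathcal Tu_n\|^2$. By (3.6), (3.7), (A1) and (A3), there is $\mu>0$ such that, for all large $n$,

$$d_n-d_{n+1}\ge(1-\vartheta_n)(\mu r_n+\alpha_nE_n). \tag{3.8}$$

**Step 3. Passing to the limit.** Fix $\varepsilon>0$. By (A1) and Lemma 2.5, the set

$$J=\{n:d_n-d_{n+1}<\varepsilon(1-\vartheta_n)\alpha_n\}$$

is infinite. For large $n\in J$, comparison with (3.8) shows that $\vartheta_n<1$ and

$$0\le\mu r_n<\alpha_n(\varepsilon-E_n). \tag{3.9}$$

In particular $E_n<\varepsilon$, that is,

$$(1-\rho)(d_n+e_n)<\varepsilon+2\langle f(p)-p,u_n-p\rangle. \tag{3.10}$$

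The right-hand side is at most $\varepsilon+2\|f(p)-p\|\sqrt{d_n+e_n}$, so $d_n+e_n$ is bounded on $J$. Hence $u_n$, $w_n$, $f(w_n)$ and $E_n$ are bounded on $J$. Since $\alpha_n\to0$, (3.9) gives $r_n\to0$ along $J$.

Let $z\in\mathcal C$ be the weak limit of a subsequence of $\{u_n\}_{n\in J}$, and let $v\in\mathcal C$. Divide (3.5) by $\lambda_n$, noting that $\liminf_n\lambda_n>0$. Pass to the limit along the subsequence in the resulting inequality, and also in the monotonicity inequality

$$\langle v-\mathcal Tv,v-u_n\rangle\ge\langle u_n-\mathcal Tu_n,v-u_n\rangle.$$

We obtain

$$\langle\mathcal Av,v-z\rangle\ge0\qquad\text{and}\qquad\langle v-\mathcal Tv,v-z\rangle\ge0.$$

By Lemma 2.3 and (2.2), $z\in F$. This holds for every weak cluster point of the bounded sequence $\{u_n\}_{n\in J}$, so (3.4) implies

$$\limsup_{n\to\infty,\ n\in J}\langle f(p)-p,u_n-p\rangle\le0.$$

Finally, $d_{n+1}\le d_n+e_n$ by (3.7). Lemma 2.5 and (3.10) now give

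$$\limsup_{n\to\infty}d_n\le\limsup_{n\to\infty,\ n\in J}(d_n+e_n)\le\frac{\varepsilon}{1-\rho}.$$

Since $\varepsilon$ was arbitrary, $w_n\to p$. $\square$

**Remark 3.4.** Theorem 3.3 contains [15, Theorem 3.3]. There it is assumed that $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\limsup_n\vartheta_n<1$, which imply (A1). Conditions (A2) and (A3) are part of conditions (C2) and (C3) of [15], with the bound on $b$ read as in the next remark. We have not used the further assumptions that $\Psi$ is weakly continuous, that $\kappa\ge1$, $\delta<2\alpha$ and $\liminf_n\vartheta_n>0$, or that a constant separates $\sigma_n$ from $\delta_n$.

**Remark 3.5.** The bound on $b$ in (A2) is the one in [15, Lemma 2.4], on which the proof in [15] depends, and condition (C2) there has to be read in this way. If the radical is read as covering the last summand too, so that the bound becomes $1/\sqrt{1+\kappa^2+1}$, the statement is false.

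To see this, let $\mathcal C=\mathcal H$ be the complex plane, viewed as a real Hilbert space. Take $\Psi=\mathcal I$ and $\mathcal B=\phi=0$, with $\alpha=\delta=\sigma=\gamma_n=1$ and $L=1/2$. The operator $\mathcal Tx=(1+i)x$ is pseudocontractive with $\kappa=\sqrt2$, and $S=\{0\}$. The larger bound equals $1/2$, so it permits

$$\alpha_n=\frac1{n+2},\qquad\vartheta_n=\frac1{11},\qquad\sigma_n=0.44,\qquad\delta_n=0.45.$$

Then $x_{n+1}=q_nx_n$, where

$$q_n=\tfrac1{11}+\tfrac{10}{11}(1-\alpha_n)(0.802+0.638i)\longrightarrow0.82+0.58i.$$

Since $q_n\ne0$ and $|q_n|^2\to1.0088$, we have $|x_n|\to\infty$ whenever $x_0\ne0$.

The choice $\Psi=\mathcal I$ and $\delta=1$ in Theorem 3.3 gives the result for ordinary variational inequalities.

**Corollary 3.6.** *Let $\mathcal B:\mathcal C\to\mathcal H$ be $\alpha$-inverse strongly monotone and let $\mathcal T:\mathcal C\to\mathcal C$ be a $\kappa$-Lipschitz pseudocontraction, with $F=\mathrm{VI}(\mathcal B,\mathcal C)\cap\mathrm{Fix}(\mathcal T)\neq\emptyset$. Assume* (A1)–(A3) *with $\delta=1$, so that $\sigma L<1$. Then the sequence generated by Algorithm 3.2 with $\Psi=\mathcal I$ converges strongly to the unique point $x^\dagger$ satisfying $x^\dagger=\mathrm{proj}_F[\sigma\phi(x^\dagger)]$.*
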